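# A Lemma-Free Stability Proof for Sampled-data in Space Control of Scalar Semilinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short proof of the theorem of Furtat and Gushchin on a scalar semilinear parabolic equation controlled from finitely many point measurements. If two linear matrix inequalities (LMIs) hold, the theorem bounds the squared $L_2$ norm of a solution by a decaying exponential plus a term determined by the disturbance and the slope of the control profile. The proof integrates one pointwise identity and quotes no integral inequality or comparison lemma. The LMIs, the constants and the arbitrary sensor positions are retained. An example shows that the sampling constant in the LMIs cannot be lowered for arbitrary sensor positions. The companion statement for hyperbolic systems is false as printed, and the same identity proves an energy estimate under corrected LMIs.

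## I. Introduction

The paper deals with an uncertain convection-diffusion-reaction equation on a segment. The segment is divided into cells with one sensor each, and the control on a cell is computed from the reading of its sensor.

In [1] LMI stability conditions for piecewise constant control of this kind are derived from a Lyapunov functional and Wirtinger's inequality. In [2] the sampling error of a similar feedback is estimated by the Cauchy–Schwarz inequality. That argument is elementary, but for cells of length $\Delta$ it gives the constant $\Delta^2$ in place of $4\Delta^2/\pi^2$. In [3, Theorem 1] the approach of [1] is extended to distributed disturbances and general control profiles. The proof in [3] quotes Wirtinger's inequality, extends it to a partition in a first lemma, combines it with Young's inequality, and concludes by a second lemma, a comparison principle.

We keep the Lyapunov functional of [1], [3], but treat the sampling error pointwise. The error vanishes at the sensors and may jump at the cell ends. We multiply its square by a function that vanishes at the cell ends and jumps at the sensors. The product is continuous, and its derivative completes the squares in the energy balance without creating boundary terms.

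Two known ideas are used here. Completing a square by a solution of a Riccati equation is the classical route to Wirtinger-type inequalities, see [4, Ch. VII] and [5]. Adding an exact derivative to check a Lyapunov inequality pointwise is developed in [6], where polynomial multipliers are found numerically. The contribution of the present paper is the following:

(i) an explicit multiplier fitted to the sensors reduces [3, Theorem 1], in its full generality, to one self-contained calculation;

(ii) the constant $4/\pi^2$ in that theorem is shown to be optimal for arbitrary sensor positions, so a non-sharp sampling estimate cannot be substituted;

(iii) a counterexample to the hyperbolic statement [3, Theorem 2] is given, and a version with corrected LMIs and an energy bound is proved.

Sections II and III describe the systems and the control law. Section IV contains the whole proof of the main result. Section V treats the hyperbolic case, Section VI gives two examples, and Section VII concludes.

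*Notation.* The norm of $L_2(0,l)$ is $\|\cdot\|$, and $H_1$, $H_2$ are the Sobolev spaces of orders one and two on $(0,l)$. The subscripts $x$ and $t$ denote partial derivatives. For a symmetric matrix, $P\le0$ means negative semidefinite, and $*$ marks entries given by symmetry.

## II. Problem formulation

### A. Models

1\) The parabolic system is

$$z_t=(a_1(x)z_x)_x+a_2(x)z_x+\phi(z,x,t)z+u(x,t)+f(x,t),\qquad x\in[0,l],\ t\ge0, \tag{1}$$

with either

$$z(0,t)=z(l,t)=0 \tag{2}$$

or

$$z_x(0,t)=\sigma z(0,t),\quad z(l,t)=0,\qquad \sigma\ge0. \tag{3}$$

As in [3], the coefficients and the disturbance $f$ are of class $\mathcal C^1$, $f$ is bounded, and

$$a_1\ge\underline a_1>0,\qquad \underline a_2\le a_2\le\overline a_2,\qquad \underline\phi\le\phi\le\overline\phi.$$

Solutions are understood in the strong sense. The map $t\mapsto z(\cdot,t)\in L_2$ is continuous for $t\ge0$ and locally absolutely continuous for $t>0$. For almost every $t$, the function $z(\cdot,t)$ belongs to $H_2$ and satisfies the equation and the boundary conditions. This includes the classical solutions of [3, Section VI].

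2\) The hyperbolic system is

$$z_{tt}=(a_1z_x)_x+a_2z_x+\phi z-b(z,x,t)z_t+u+f, \tag{4}$$

under the same assumptions, with $b\in\mathcal C^1$ and $0<\underline b\le b\le\overline b$. Its solutions are taken in $C([0,\infty);H_2)\cap C^1([0,\infty);H_1)\cap C^2([0,\infty);L_2)$.

### B. Objective

Fix nodes $x_j$ and sensor positions $\bar x_j$ such that

$$0=x_0<\dots<x_N=l,\qquad x_{j+1}-x_j\le\Delta,\qquad \bar x_j\in(x_j,x_{j+1}).$$

The aim is to bound $\|z(\cdot,t)\|$ when the control uses only the values $z(\bar x_j,t)$. Like the two theorems of [3], the results below are estimates for a given solution. Existence of solutions is a separate question and is not treated here.

## III. Control law

The control law of [3] is

$$u(x,t)=-KF(x,t),\qquad F=F^j\ \text{ on }[x_j,x_{j+1}), \tag{5}$$

where $K>0$, each $F^j$ is of class $\mathcal C^1$ with bounded $F^j_x$, and $F^j(\bar x_j,t)=z(\bar x_j,t)$. The choice $F^j(x,t)=z(\bar x_j,t)$ gives the piecewise constant control of [1].

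Introduce the sampling error $v=z-F$. Then

$$u=-Kz+Kv,\qquad v(\bar x_j,t)=0.$$

The derivatives $F_x$ and $v_x=z_x-F_x$ are taken cell by cell. For positive parameters $R,\beta_1,\beta_2$ put

$$c=\frac{4\Delta^2K}{\pi^2R},\qquad \gamma=\beta_1\sup_{t\ge0}\|f(\cdot,t)\|^2+\beta_2\sup_{t\ge0}\|F_x(\cdot,t)\|^2. \tag{6}$$

## IV. Main result for the parabolic system

Under the control (5), system (1) becomes

$$z_t=(a_1z_x)_x+a_2z_x-(K-\phi)z+f+Kv. \tag{7}$$

**Theorem 1** ([3, Theorem 1]). *Let $K,R,\delta,\beta_1,\beta_2>0$ be such that*

$$\Psi=\begin{bmatrix}
2\overline\phi+2\delta-2K+KR & a_2 & 1 & 0\\
* & c-2\underline a_1 & 0 & -c\\
* & * & -\beta_1 & 0\\
* & * & * & c-\beta_2
\end{bmatrix}\le0 \tag{8}$$

*for $a_2=\underline a_2$ and for $a_2=\overline a_2$. Then every solution of (7) under (2) or (3) satisfies*

$$\|z(\cdot,t)\|^2\le e^{-2\delta t}\|z(\cdot,0)\|^2+\frac{\gamma}{2\delta},\qquad t\ge0. \tag{9}$$

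*Proof.* Put $k=\pi/(2\Delta)$, so that $ck^2=K/R$. The nodes and the sensors cut $[0,l]$ into $2N$ pieces, each joining a node to a sensor. On a piece with node $x_i$ define

$$h(x)=k\tan\big(k(x-x_i)\big).$$

The piece is shorter than $\Delta$, so $h$ is smooth up to its ends, and $h'=k^2+h^2$. The product $hv^2$ vanishes at both ends, because $h=0$ at the node and $v=0$ at the sensor. Hence $hv^2$ is absolutely continuous on $[0,l]$ and equals zero at $0$ and $l$.

Since $(hv^2)_x=(k^2+h^2)v^2+2hvv_x$, for any real $w$ we have

$$KRw^2-2Kwv+cv_x^2+c(hv^2)_x=\frac KR(v-Rw)^2+c(v_x+hv)^2\ge0. \tag{10}$$

Multiply (7) by $2z$, and use (10) with $w=z$ and the bounds on $a_1$ and $\phi$. With $\eta=\mathrm{col}\{z,z_x,f,F_x\}$, we get almost everywhere

$$\begin{aligned}
(z^2)_t+2\delta z^2
&=(2a_1zz_x)_x-2a_1z_x^2+2a_2zz_x+2(\phi+\delta-K)z^2+2zf+2Kzv\\
&\le(2a_1zz_x+chv^2)_x-2\underline a_1z_x^2+2a_2zz_x\\
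&\qquad+(2\overline\phi+2\delta-2K+KR)z^2+2zf+c(z_x-F_x)^2\\
&=(2a_1zz_x+chv^2)_x+\eta^{\rm T}\Psi\eta+\beta_1f^2+\beta_2F_x^2.
\end{aligned}$$

Here $\Psi$ is a convex combination of the two matrices in (8), so $\eta^{\rm T}\Psi\eta\le0$. The integral of the exact derivative over $[0,l]$ is $0$ under (2) and $-2\sigma a_1(0)z^2(0,t)\le0$ under (3). Therefore

$$\frac{d}{dt}\Big(e^{2\delta t}\|z(\cdot,t)\|^2\Big)\le\gamma e^{2\delta t}$$

for almost every $t$, and integration from $0$ to $t$ gives (9). ∎

**Remark 1.** Identity (10) does the work of Wirtinger's inequality, of its extension [3, Lemma 1] and of Young's inequality. In particular, the sharp sampling estimate $\|v\|^2\le(4\Delta^2/\pi^2)\|v_x\|^2$ is a by-product: take $w=v/R$ and integrate. The usual integrating factor replaces [3, Lemma 2].

**Remark 2.** In [3] the LMIs are introduced by the words "there exists $K>0$". The proof there uses their feasibility as a hypothesis, and so do we. Section VI-A shows that feasibility cannot be asserted for arbitrary data. Positivity of $\beta_1$ and $\beta_2$ is no restriction, since (8) forces it.

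## V. A corrected result for the hyperbolic system

Under the control (5), system (4) becomes

$$z_{tt}=(a_1z_x)_x+a_2z_x-bz_t-(K-\phi)z+f+Kv. \tag{11}$$

In [3, Theorem 2] estimate (9) is claimed for (11) under another set of LMIs. Section VI-B shows that this claim fails, even if the initial energy replaces $\|z(\cdot,0)\|^2$. The next theorem therefore differs from it both in the conclusion and in the four matrix entries (13).

For $0<p<2$ define

$$W=a_1z_x^2+z^2+pzz_t+z_t^2,\qquad E(t)=\int_0^lW\,dx+B(t),$$

where $B=0$ under (2) and $B=\sigma a_1(0)z^2(0,t)$ under (3). This is the functional used in [3], with the weight $a_1(x)$ on $z_x^2$ and an added boundary term.

**Theorem 2.** *Let $0<p<2$ and $K,R,\delta,\beta_1,\beta_2>0$ be such that*

$$\Phi=\begin{bmatrix}
\Phi_{11} & pa_2/2 & \Phi_{13} & p/2 & 0\\
* & \Phi_{22} & a_2 & 0 & -c\\
* & * & \Phi_{33} & 1 & 0\\
* & * & * & -\beta_1 & 0\\
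* & * & * & * & c-\beta_2
\end{bmatrix}\le0 \tag{12}$$

*for all $\phi\in\{\underline\phi,\overline\phi\}$, $a_2\in\{\underline a_2,\overline a_2\}$, $b\in\{\underline b,\overline b\}$, where*

$$\begin{aligned}
\Phi_{11}&=2\delta-p(K-\phi)+KRp^2/4, & \Phi_{22}&=c-(p-2\delta)\underline a_1,\\
\Phi_{13}&=1+\delta p-pb/2-K+\phi+KRp/2,\quad & \Phi_{33}&=p+2\delta-2b+KR.
\end{aligned} \tag{13}$$

*Then every solution of (11) under (2) or (3) satisfies*

$$\Big(1-\frac{p^2}4\Big)\|z(\cdot,t)\|^2\le E(t)\le e^{-2\delta t}E(0)+\frac{\gamma}{2\delta},\qquad t\ge0. \tag{14}$$

*Proof.* Put $w=z_t+pz/2$. Then $W=a_1z_x^2+w^2+(1-p^2/4)z^2$, which gives the first inequality in (14).

Substituting (11) into $W_t=2a_1z_xz_{xt}+2zz_t+pz_t^2+2wz_{tt}$ yields

$$\begin{aligned}
W_t+2\delta W={}&(2a_1wz_x)_x-(p-2\delta)a_1z_x^2+2\delta z^2+2(1+\delta p)zz_t+(p+2\delta)z_t^2\\
&+2w\big[a_2z_x-bz_t-(K-\phi)z+f\big]+2Kwv.
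\end{aligned}$$

The condition $\Phi_{22}\le0$ forces $p>2\delta$, so replacing $a_1$ by $\underline a_1$ in the second term gives an upper bound. Apply (10) to the last term. With $\zeta=\mathrm{col}\{z,z_x,z_t,f,F_x\}$,

$$W_t+2\delta W\le(2a_1wz_x+chv^2)_x+\zeta^{\rm T}\Phi\zeta+\beta_1f^2+\beta_2F_x^2.$$

The matrix $\Phi$ is affine in $(\phi,a_2,b)$, so $\zeta^{\rm T}\Phi\zeta\le0$. The exact derivative integrates to $-\dot B-pB$. Hence

$$\dot E+2\delta E\le\gamma-(p-2\delta)B\le\gamma,$$

and the integrating factor $e^{2\delta t}$ gives the second inequality in (14). ∎

## VI. Examples

In both examples $N=1$, $l=\Delta$, $a_1=1$, $a_2=0$ and $F(x,t)=z(\bar x_0,t)$. All coefficients are constant and equal to their bounds. We use the following consequence of the Schur complement formula. If the block obtained by deleting the last two rows and columns of $\Psi$ or $\Phi$ is negative definite, then so is the whole matrix for large $\beta_1,\beta_2$.

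### A. The constant in Theorem 1 cannot be lowered

Take $\Delta=\pi/2$, $\phi=1$, conditions (3) with $\sigma=0$, and the constant disturbance $f=K\cos\bar x_0$. Then $z=\cos x$ is a stationary solution of (1), (5), with

$$\|z\|^2=\frac\pi4,\qquad \gamma=\frac\pi2\beta_1K^2\cos^2\bar x_0.$$

For any fixed $K,\delta,\beta_1,\beta_2$, estimate (9) fails when $\bar x_0$ is close to $\pi/2$ and $t$ is large. The LMIs (8) do not involve $\bar x_0$ or $f$. By Theorem 1 they are therefore infeasible for this plant, whatever the gain.

Now replace $c$ in (8) by $\theta c$, where $0<\theta<1$. Choose $R=1$, $2<K<2/\theta$ and $0<2\delta<K-2$. The leading block becomes

$$\mathrm{diag}\{2+2\delta-K,\ \theta K-2\},$$

which is negative definite. The modified LMIs are thus feasible, although (9) fails. Hence $4/\pi^2$ cannot be replaced by a smaller positive constant in Theorem 1.

### B. A counterexample to the hyperbolic statement of [3]

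The matrix in [3, Theorem 2] has the form (12), with $|p|<1/2$ and with (13) replaced by

$$\begin{aligned}
\Phi_{11}&=2\delta-p(K-\overline\phi)/2+KRp^2/4,\quad & \Phi_{22}&=c-p\underline a_1,\\
\Phi_{13}&=1-pb/2-K+\phi+KRp, & \Phi_{33}&=p/2-2\underline b+KR/2.
\end{aligned}$$

Take conditions (2) and

$$\Delta=\frac\pi{16},\quad \bar x_0=\frac\pi{32},\quad \phi=f=0,\quad b=\frac18,\quad K=1,\quad R=\frac1{16},\quad p=0.4,\quad \delta=0.09.$$

Then $c=1/4$ and the leading block is $\mathrm{diag}\{-0.0175,\,-0.15,\,-0.01875\}$. So the LMIs of [3] hold for large $\beta_1,\beta_2$.

The function

$$z=e^{-t/16}\sin(\omega t)\sin(32x),\qquad \omega^2=1024-\frac1{256},$$

vanishes at the sensor and solves (4), (5) with $F=0$. Thus $\gamma=0$. Since $z(\cdot,0)=0$, estimate (9) would force $z\equiv0$, which is false. Moreover,

$$\|z(\cdot,t)\|^2=\frac{\pi}{32}e^{-t/8}\sin^2(\omega t)$$

and $1/8<2\delta$. Hence no bound of the form $Ce^{-2\delta t}$ holds, and the LMIs themselves have to be changed.

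The corrected conditions (12), (13) are not vacuous. For $b=1$, $\delta=0.05$ and the remaining data as above, they give $\Phi_{11}=-0.2975$, $\Phi_{13}=-0.1675$, $\Phi_{22}=-0.05$ and $\Phi_{33}=-1.4375$, so the leading block is negative definite.

## VII. Conclusions

The parabolic theorem of [3] follows from identity (10) by one integration in space and one in time, with the original LMIs and constants. Its sampling constant is optimal when the sensors may lie anywhere in their cells. The hyperbolic statement of [3] does not hold as printed, but under corrected LMIs the same identity gives an exponential energy estimate.
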